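# The Optimism of a Statistic: Turning Risk Bounds into Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a risk bound that can be computed can also be attained. We define the optimism of an arbitrary bounded statistic of $n$ labelled examples. For the smallest training error in a class of classifiers, it is a Rademacher average. For each bounded loss with finitely many labels and actions, we give a learning algorithm that uses $O(n/\epsilon^2)$ examples and polynomially many evaluations of the statistic. Under every distribution, its expected risk is at most the mean of the statistic plus its optimism plus $\epsilon$. No function class is involved, and the statistic need not be stable. Hence every risk bound that is valid conditionally on the inputs is attained, in expectation and to fixed accuracy, with a sample linear in $n$. For bounds that are valid only for i.i.d. data a quadratic sample suffices, and this exponent is optimal. For quadratic loss with binary labels, the additive error with $m$ examples is $O(n/m)$, which is also optimal. For logarithmic loss on a fixed finite label set, with a Kraft sum in place of the optimism, $O(n\ln^2(1/\epsilon))$ examples suffice. We give applications to approximate risk minimization, training heuristics and maximum likelihood.

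**Keywords:** Error Bounds, Rademacher Averages, Computational Learning Theory, Cross-Validation

## 1. Introduction

A data-dependent error bound is a number, computed from a sample, that the risk of some predictor is unlikely to exceed. Bounds based on Rademacher averages (Koltchinskii, 2001, Bartlett et al., 2002) are among the best known. Here is the version for pattern classification due to Bartlett and Mendelson (2002).

**Theorem 1** *Let $F$ be a class of $\{\pm1\}$-valued functions, and put $R_n(F)=\mathbf E\sup_{f\in F}|\frac2n\sum_{i}\sigma_if(X_i)|$, where the $\sigma_i$ are independent uniform signs. With probability at least $1-\delta$ over $n$ i.i.d. examples, the error probability of each $f\in F$ exceeds its training error by at most $R_n(F)/2+\sqrt{\ln(1/\delta)/(2n)}$.*

To use such a result one needs both a small value of the bound and a function that achieves it. These are different computational tasks. We may be able to estimate the smallest training error without finding a good classifier, and some bounds on the best possible risk refer to no classifier at all. Can we certify a risk that we cannot achieve with comparable data and time? We show that, in a rather general setting, we cannot. A program that evaluates the bound already contains a learning algorithm.

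We work with an input space $\mathcal X$, a finite label set $\mathcal Y$ of size $k\ge2$, an action space $\mathcal A$ and a nonnegative loss $\ell(y,a)$. Given a distribution $P$ on $\mathcal X\times\mathcal Y$, the risk of a possibly randomized predictor is $L(h)=\mathbf E\,\ell(Y,h(X))$, and $L^*(P)$ is its infimum over all predictors. For a distribution $q$ on $\mathcal Y$, let

$$\ell(q,a)=\sum_y q(y)\ell(y,a),\qquad H(q)=\inf_a \ell(q,a).$$

A *statistic of order $n$* is a possibly randomized function $B:(\mathcal X\times\mathcal Y)^n\to[0,M]$, where $M\ge1$. Its mean on an i.i.d. sample from $P$ is written $\mathbf E_PB$.

**Definition 2** *For $x\in\mathcal X^n$ and distributions $q=(q_1,\dots,q_n)$ on $\mathcal Y$, let $B(x,q)$ be the mean of $B$ when the inputs are $x_1,\dots,x_n$ and the labels are drawn independently from $q_1,\dots,q_n$. The* empirical optimism *of $B$ at $x$ is*

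$$\hat\Gamma_n(B)=\sup_q\left(\frac1n\sum_{i=1}^nH(q_i)-B(x,q)\right).$$

*The* optimism *$\Gamma_n(B)$ is its expectation over i.i.d. inputs from $P$. We call $B$* conditionally valid *if $\hat\Gamma_n(B)\le0$ at every $x$, and* valid *if $\mathbf E_PB\ge L^*(P)$ for every $P$.*

The name is borrowed from Efron (1986). The optimism measures how far the statistic can fall below the noise in the labels. Taking $q_i$ to be the conditional law of $Y$ given $X_i$ shows that

$$0\le L^*(P)\le \mathbf E_PB+\Gamma_n(B),\tag{1}$$

so conditional validity implies validity. Validity is a very weak requirement. Suppose that $\ell\le1$ and that, for every $P$, with probability at least $1-\delta$ some predictor has risk at most $B$. Then $B+\delta$ is valid.

The next lemma, proved in Appendix A, shows that optimism extends Rademacher complexity from function classes to statistics. By binary classification we mean $\mathcal Y=\mathcal A=\{\pm1\}$ with the zero-one loss.

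**Lemma 3** *In binary classification, the supremum in Definition 2 is attained with each $q_i$ either uniform or a point mass. If $B_F$ is the smallest training error in a class $F$, then*

$$\hat\Gamma_n(B_F)=\mathbf E\sup_{f\in F}\frac1{2n}\sum_{i=1}^n\sigma_if(x_i),$$

*and so $\Gamma_n(B_F)\le R_n(F)/4$.*

Our main result is that the right side of (1) can be achieved by an algorithm that only evaluates $B$. For classification it reads as follows.

**Theorem 4** *Consider binary classification, a statistic $B$ of order $n$, and $0<\epsilon\le1$. There are learning algorithms that make $\mathrm{poly}(n,M,1/\epsilon)$ calls to $B$, in training and for each prediction, and satisfy the following for every $P$.*

*(a) From $O(n/\epsilon^2)$ examples, $\ \mathbf EL(\hat h)\le \mathbf E_PB+\Gamma_n(B)+\epsilon$.*

*(b) If $B$ is valid, then from $O(Mn^2/\epsilon^3)$ examples, $\ \mathbf EL(\hat h)\le \mathbf E_PB+\epsilon$.*

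The algorithm does not need to know the optimism. The guarantee holds separately for each distribution, so $B$ may be small under one distribution and useless under all others. Also, $B$ may change completely when one label changes.

The difference between the two parts is real. The next result, proved in Appendix B, applies to learners with unlimited time. Its second part is matched by Theorem 9.

**Theorem 5** *(a) For binary classification and $n\ge64$, there are a finite set $\mathcal X$ and a valid statistic of order $n$ with $M=2$ such that every learner using at most $n^2/2048$ examples has $\mathbf EL(\hat h)\ge\mathbf E_PB+1/4$ for some $P$.*

*(b) For quadratic loss with labels in $\{0,1\}$ and $n\ge2$, there are a finite set $\mathcal X$ and a conditionally valid statistic of order $n$ such that every learner using $m\ge n$ examples has $\mathbf EL(\hat h)\ge\mathbf E_PB+n/(128m)$ for some $P$.*

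Kong and Valiant (2018) showed that, under distributional assumptions, the performance of the best linear predictor can be estimated from about the square root of the number of examples needed to learn it. Theorems 4 and 5 show that for distribution-free upper bounds, at fixed accuracy, a square root is the largest saving possible. For conditionally valid bounds the saving is at most a constant factor.

The closest earlier results convert tests into learners. Vadhan (2017) did this for realizable classification, with a polynomial increase in sample size; Li et al. (2026) give an agnostic version. Kothari and Livni (2018) turned a test on $n$ examples, distinguishing random labels from labels correlated with a class, into an agnostic learner using $O(n^3/\epsilon^2)$ examples. Daskalakis and Golowich (2024) learn from an oracle that reports only consistency or the optimal empirical risk, with sample size roughly cubic in the VC-dimension. These results concern a fixed class, and the oracle must also succeed on the modified distributions created by boosting. The equivalences between unpredictability and pseudoentropy (Holenstein, 2005, Vadhan and Zheng, 2012) need no class, but they concern tests on a single example. Passing to $n$ examples by a hybrid argument leaves an advantage of order $1/n$, whose amplification has a polynomial cost.

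In sequential prediction, Cover (1965) characterized the achievable stable benchmarks for binary sequences, and Foster et al. (2015) gave general conditions for achievability by a minimax argument. The algorithms of Rakhlin et al. (2012) require a potential that satisfies an admissibility inequality at every step. We use their one-step minimax rule, but assume neither stability nor admissibility.

Section 2 proves the general form of Theorem 4(a) and gives faster rates for quadratic and logarithmic loss. Section 3 gives rules for estimating the optimism, which yield Theorem 4(b) and a converse to Theorem 4(a). Section 4 contains applications.

## 2. Risk Bounds

Let $\Delta$ be the set of distributions on $\mathcal Y$. For $g\in\mathbb R^{\mathcal Y}$ and $q\in\Delta$, write $g(q)=\sum_yq(y)g(y)$. Relative entropy is denoted by $\mathrm{KL}$, and $C$ is an absolute constant. All functions are assumed measurable. We measure computation by the number of calls to $B$. The remaining work consists of sampling, averaging, evaluating explicit formulas, and solving linear programs of the size of the loss table.

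When $\mathcal A$ is finite, let $N$ be the number of vertices of the polyhedron

$$\{(q,v): q\in\Delta,\ v\le\ell(q,a)\text{ for all }a\in\mathcal A\}.\tag{2}$$

It has dimension $k$ and is defined by $k+|\mathcal A|$ inequalities, so $N\le\binom{k+|\mathcal A|}{k}$. For binary classification, $N=3$.

**Theorem 6** *Let $\mathcal Y$ and $\mathcal A$ be finite, let $\ell$ take values in $[0,1]$, and let $B$ be a statistic of order $n$. Fix an integer $K\ge1$ and $0<\eta\le1$, and put $b=\mathbf E_PB+\Gamma_n(B)+\eta$. There is an algorithm that uses $n(K+1)$ examples, makes $\mathrm{poly}(n,k,M,1/\eta)$ calls to $B$ in training and for each prediction, and for every $P$ satisfies*

$$\mathbf EL(\hat h)\le b+\sqrt{\frac{\ln N}{2K}}\qquad\text{and}\qquad \mathbf EL(\hat h)\le\left(\sqrt b+\sqrt{\frac{\ln N}{K}}\right)^2 .$$

*For each integer $r\ge1$, a variant of the algorithm satisfies*

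$$\mathbf EL(\hat h)\le b+\sqrt{\frac{\ln|\mathcal A|}{2r}}+\sqrt{\frac{r\ln k}{2K}}.$$

The first inequality gives Theorem 4(a). The last shows that the sample size need only grow logarithmically with the number of labels. The same cannot be said of the number of calls: if $B$ is the training error of an unknown random function, then one call tests at most $n$ candidate labels for a new input.

The proof uses two standard facts (see Boucheron et al., 2013).

**Lemma 7** *(a) Let $\xi$ be a function of independent variables that changes by at most $c_i$ when the $i$th variable changes, and let $v=\frac14\sum_ic_i^2$. Then $\ln\mathbf Ee^{t(\xi-\mathbf E\xi)}\le t^2v/2$ for all real $t$. The expected maximum of $r$ centered variables satisfying this inequality is at most $\sqrt{2v\ln r}$.*

*(b) For distributions $\rho,\Pi$ on a finite set and any real function $V$ on it, $\mathbf E_\rho V\le\mathrm{KL}(\rho\|\Pi)+\ln\mathbf E_\Pi e^V$.*

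### 2.1 Relabelling a Sample

We start from a real sample and replace its labels, one at a time, by synthetic label distributions. We make these as noisy as we can while keeping the statistic small. The optimism limits how much noise can be introduced in this way. Whenever noise cannot be introduced, the statistic prefers some labels to others, and this preference is a prediction.

The difficulty is that the synthetic labels depend on real labels that have yet to be predicted. We control this dependence by averaging over a block of real examples at each position. Each step then uses up a whole block, but records only a few bits.

Steering the conditional expectation of a black-box function is also the method of Etesami et al. (2020). The accounting for recorded bits combines compression with side information (Littlestone and Warmuth, 1986) and the online-to-batch martingale (Cesa-Bianchi et al., 2004), in the exponential form used by Zhang (2006).

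Fix a finite set $\mathcal Q\subset\Delta$. A *response rule* assigns to each $x\in\mathcal X$ and $g\in[0,nM]^{\mathcal Y}$ a possibly mixed action $a(x,g)$ and a distribution $\nu(x,g)$ on $\mathcal Q$.

Arrange $n(K+1)$ independent examples in blocks $D_j=(Z_{j0},\dots,Z_{jK})$ for $1\le j\le n$, and write $(X_j,Y_j)=Z_{j0}$. Let $T=\lceil2n^2M^2\ln(2k)/\eta^2\rceil$. A *relabelling pass* performs the following steps for $j=1,\dots,n$.

1. Given $q_1,\dots,q_{j-1}\in\mathcal Q$, define
$$g_j(x,y)=n\,\mathbf E'B\big((X_1,Y_1'),\dots,(X_{j-1},Y_{j-1}'),(x,y),Z_{j+1}',\dots,Z_n'\big).$$
Here $\mathbf E'$ averages over independent $Y_s'\sim q_s$, independent $Z_s'$ chosen uniformly from $D_s$, and the coins of $B$.
2. Let $\hat g_j$ be the corresponding average over $T$ independent draws. A fresh seed $\omega_j$ specifies these draws for all $(x,y)$ at once. It consists of uniform variables that generate the $Y_s'$, the indices of the $Z_s'$, and the coins of $B$.
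3. Define $h_j(x)=a(x,\hat g_j(x,\cdot))$, and draw $q_j$ from $\nu_j=\nu(X_j,\hat g_j(X_j,\cdot))$.

The pass makes $nkT$ calls to $B$, and so does the evaluation of $h_1,\dots,h_n$ at a new input.

**Lemma 8** *Let $\lambda>0$, let $u,\psi,c$ be bounded functions, and for each $x$ let $\pi_x$ be a distribution on $\mathcal Q$. Suppose that for all $x,g,y$, with $a=a(x,g)$ and $\nu=\nu(x,g)$,*

$$u(x,y)+\psi(x,y,a)+\frac{\mathrm{KL}(\nu\|\pi_x)}{\lambda K}\le g(y)-\mathbf E_{q\sim\nu}\,g(q)+c(x,g).\tag{3}$$

*Define $\Psi(h)=-\frac1\lambda\ln\mathbf E\exp(-\lambda\psi(X,Y,h(X)))$, where $(X,Y)$ is a fresh example, and*

$$G=\frac1n\sum_{j=1}^nc(X_j,\hat g_j(X_j,\cdot))-B\big((X_j)_{j\le n},(q_j)_{j\le n}\big).$$

*Then*

$$\mathbf Eu(X,Y)+\frac1n\sum_{j=1}^n\mathbf E\Psi(h_j)\le\mathbf E_PB+\mathbf EG+\eta .$$

**Proof** For $z=(x,y)$, abbreviate $\psi(x,y,h(x))$ to $\psi(z,h)$. Put $\Phi_0=n\mathbf E'B(Z_1',\dots,Z_n')$ and $\Phi_j=g_j(X_j,q_j)$. From the definitions,

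$$\mathbf E\Phi_0=n\mathbf E_PB,\qquad \Phi_n=nB\big((X_j),(q_j)\big),\qquad \Phi_{j-1}=\frac1{K+1}\sum_{i=0}^Kg_j(Z_{ji}).$$

The steps before $j$ access $D_j$ only through uniformly random indices. Hence the conditional law of $(q_1,\dots,q_{j-1})$, given the data, is unchanged when $D_j$ is permuted. The functions $g_j$ and $h_j$ depend on $D_j$ only through $q_1,\dots,q_{j-1}$. It follows that the law of $(Z_{ji},g_j,h_j)$ is the same for every $i$, and so

$$\mathbf Eg_j(X_j,Y_j)=\mathbf E\Phi_{j-1},\qquad \mathbf E\psi(Z_{j0},h_j)=\frac1K\sum_{i=1}^K\mathbf E\psi(Z_{ji},h_j).\tag{4}$$

Apply (3) with $(x,y)=(X_j,Y_j)$ and $g=\hat g_j(X_j,\cdot)$. Replacing $\hat g_j$ by $g_j$ in the first two terms on the right costs at most $2\max_y|\hat g_j(X_j,y)-g_j(X_j,y)|$. The seed $\omega_j$ is independent of the data and of the earlier steps. By Lemma 7(a), this cost therefore has expectation at most $nM\sqrt{2\ln(2k)/T}\le\eta$.

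Now take expectations, use (4), and sum over $j$. The terms $\mathbf E\Phi_{j-1}-\mathbf E\Phi_j$ telescope, leaving

$$n\mathbf Eu+\frac1K\sum_{j=1}^n\sum_{i=1}^K\mathbf E\psi(Z_{ji},h_j)+\frac1{\lambda K}\sum_{j=1}^n\mathbf E\,\mathrm{KL}(\nu_j\|\pi_{X_j})\le n(\mathbf E_PB+\mathbf EG+\eta).\tag{5}$$

Next we pass from the blocks to a fresh example. For a fixed sequence $\mathbf q\in\mathcal Q^n$, let $h_j^{\mathbf q}$ be the function that step $j$ would define if the earlier draws were the first $j-1$ entries of $\mathbf q$. Put

$$V(\mathbf q)=\lambda\sum_{j=1}^n\sum_{i=1}^K\big(\Psi(h_j^{\mathbf q})-\psi(Z_{ji},h_j^{\mathbf q})\big).$$

Condition on the seeds and on $Z_{10},\dots,Z_{n0}$. Then $h_j^{\mathbf q}$ is a function of $D_{j+1},\dots,D_n$ alone. Integrate out the rest of $D_1$, then the rest of $D_2$, and so on. By the definition of $\Psi$, each block contributes a factor of one, so $e^{V(\mathbf q)}$ has conditional mean one. The distribution $\Pi=\pi_{X_1}\times\dots\times\pi_{X_n}$ is fixed by the conditioning. Hence $\mathbf E\ln\mathbf E_\Pi e^V\le0$, by Jensen's inequality.

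Let $\rho$ be the conditional law of the sequence $(q_1,\dots,q_n)$ actually drawn, given all the data and seeds. Lemma 7(b) and the chain rule for relative entropy give

$$\mathbf EV(q_1,\dots,q_n)\le\mathbf E\,\mathrm{KL}(\rho\|\Pi)=\sum_{j=1}^n\mathbf E\,\mathrm{KL}(\nu_j\|\pi_{X_j}).$$

Divide by $\lambda K$ and combine with (5). ■

**Proof** *(of Theorem 6)* Extend $\ell$ linearly to mixed actions. By the minimax theorem,

$$\min_{a\text{ mixed}}\ \max_y\big(\ell(y,a)-g(y)\big)=\max_{q\in\Delta}\big(H(q)-g(q)\big).$$

The right side is the maximum of $v-g(q)$ over the polyhedron (2), so it is attained at a vertex $(q^*,H(q^*))$. Let $a(x,g)$ attain the left side, and let $\nu(x,g)$ be the point mass at $q^*$, with ties broken by a fixed rule. Then

$$\ell(y,a)\le g(y)-g(q^*)+H(q^*)\qquad\text{for all }y.\tag{6}$$

Let $\mathcal Q$ consist of the first components of the vertices, and let $\pi_x$ be uniform on $\mathcal Q$. For every $\lambda>0$, condition (3) holds with $\psi=\ell$, $u=-\ln N/(\lambda K)$ and $c=H(q^*)$. Moreover,

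$$G=\frac1n\sum_jH(q_j)-B\big((X_j),(q_j)\big)\le\hat\Gamma_n(B),\tag{7}$$

where the optimism is evaluated at the i.i.d. inputs $X_1,\dots,X_n$. Lemma 8 gives

$$\frac1n\sum_j\mathbf E\Psi(h_j)\le b+\frac{\ln N}{\lambda K}.$$

The algorithm outputs the mixture $\hat h=\frac1n\sum_jh_j$, which does not depend on $\lambda$. Lemma 7(a) shows that $\Psi(h)\ge L(h)-\lambda/8$, and the choice $\lambda=\sqrt{8\ln N/K}$ proves the first inequality.

For the second, use $e^{-\lambda t}\le1-(1-e^{-\lambda})t$ on $[0,1]$ to get

$$\Psi(h)\ge\frac{1-e^{-\lambda}}{\lambda}L(h)\ge\frac{L(h)}{1+\lambda},$$

and take $\lambda=\sqrt{\ln N/(Kb)}$.

For the variant, let $\nu(x,g)$ be the law of the empirical distribution $\tilde q$ of $r$ draws from $q^*$. Now $|\mathcal Q|\le k^r$ and $\mathbf Eg(\tilde q)=g(q^*)$. By Lemma 7(a),

$$H(q^*)-\mathbf EH(\tilde q)\le\mathbf E\max_{a\in\mathcal A}\big(\ell(q^*,a)-\ell(\tilde q,a)\big)\le\sqrt{\frac{\ln|\mathcal A|}{2r}}.$$

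Thus (6) gives (3) with uniform $\pi_x$, $c=\mathbf EH(\tilde q)$ and $u=-r\ln k/(\lambda K)-\sqrt{\ln|\mathcal A|/(2r)}$. We still have $\mathbf EG\le\Gamma_n(B)$, and the proof finishes as before. ■

### 2.2 Quadratic Loss

For a curved loss, several passes do better than one. Each pass improves the current predictor, and the curvature pays for the information that the pass records. The step to a midpoint below plays the same role as the second step of the star estimator of Audibert (2007).

**Theorem 9** *Let $\mathcal Y=\{0,1\}$, $\mathcal A=[0,1]$ and $\ell(y,a)=(y-a)^2$. For every statistic $B$ of order $n$, every $m\ge n$ and every $0<\eta\le1$, there is an algorithm that uses $m$ examples, makes $\mathrm{poly}(m,M,1/\eta)$ calls to $B$ in training and for each prediction, and for every $P$ satisfies*

$$\mathbf EL(\hat h)\le\mathbf E_PB+\Gamma_n(B)+\eta+\frac{Cn}{m}.$$

By Theorem 5(b), the last term has the optimal order. We do not know whether the term of order $K^{-1/2}$ in Theorem 6 is optimal for classification.

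In this proof and the next we use the inequality $e^{-t}\le1-t+t^2$ for $|t|\le1$. It implies that

$$\Psi(h)\ge\mathbf E\psi-\lambda\mathbf E\psi^2\qquad\text{whenever }|\lambda\psi|\le1.\tag{8}$$

**Proof** Identify $q\in\Delta$ with $q(1)$, so that $H(q)=q(1-q)$. Fix a predictor $p:\mathcal X\to[0,1]$, and write $p$ also for its value at the current input.

Let $a=a(x,g)$ maximize the concave quadratic $2H(q)-\ell(q,p)-g(q)$ over $q\in[0,1]$. The last two terms are affine in $q$. Also, $H(a)+H'(a)(y-a)=\ell(y,a)$ for $y\in\{0,1\}$, and $\ell(q,p)=H(q)+(q-p)^2$. Hence the first-order condition at $a$ gives

$$2\ell(y,a)-\ell(y,p)+(a-p)^2\le g(y)-g(a)+H(a).\tag{9}$$

Let $R=\lceil\sqrt K\rceil$ and $\mathcal Q=\{0,1/R,\dots,1\}$. Let $\nu$ round $a$ to a neighbouring grid point without bias. Then $\mathbf E_\nu g(q)=g(a)$ and $\mathbf E_\nu H(q)\ge H(a)-1/(4K)$.

Take $\pi_x(q)$ proportional to $e^{-R|q-p|}$. The normalizing sum is at most $2/(1-e^{-1})\le e^2$, so $\mathrm{KL}(\nu\|\pi_x)\le3+R|a-p|$. With $\lambda=1/16$, and since $R^2\le4K$,

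$$\frac{\mathrm{KL}(\nu\|\pi_x)}{\lambda K}\le\frac{48}K+\frac{64R^2}{K^2}+(a-p)^2\le\frac{304}K+(a-p)^2 .$$

Together with (9), this proves (3) for

$$u=\ell(y,p)-305/K,\qquad\psi=2\big(\ell(y,a)-\ell(y,p)\big),\qquad c=\mathbf E_\nu H(q).$$

Since $|\psi|\le4|a-p|$, inequality (8) gives

$$\Psi(h)\ge2\big(L(h)-L(p)\big)-\mathbf E(h(X)-p(X))^2=4\left(L\Big(\frac{p+h}2\Big)-L(p)\right).$$

Define $p'=\frac12p+\frac1{2n}\sum_jh_j$, and let $b=\mathbf E_PB+\Gamma_n(B)+\eta$. As before, $\mathbf EG\le\Gamma_n(B)$. By Lemma 8 and the convexity of $L$,

$$\mathbf EL(p')-b\le\tfrac34\big(L(p)-b\big)+77/K .$$

Start from $p_0=1/2$, for which $L(p_0)-b\le1/4$ by (1). Run $r$ passes on fresh data, using $K=\lceil(5/4)^i\rceil$ in pass $i$. Then

$$\mathbf EL(p_r)-b\le\tfrac14\left(\tfrac34\right)^r+77\sum_{i=1}^r\left(\tfrac34\right)^{r-i}\left(\tfrac45\right)^i\le C\left(\tfrac45\right)^r ,$$

and at most $15n(5/4)^r$ examples are used. Take the largest $r$ for which this number is at most $m$, or $r=0$ if there is none.

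Finally, $p_i(x)$ is computed from $p_{i-1}(x)$ at the same input and $2nT$ further calls to $B$. So the number of calls for a prediction grows only linearly with $r$. ■

### 2.3 Logarithmic Loss

Now let $\mathcal A=\Delta$ and $\ell(y,a)=-\ln a(y)$, so that $H$ is Shannon entropy. For a deterministic statistic, define

$$S_n(B)=\frac1n\,\mathbf E\ln\sum_{y\in\mathcal Y^n}\exp\big(-nB((X_1,y_1),\dots,(X_n,y_n))\big).$$

Clearly $\mathbf E_PB+S_n(B)\ge0$. If $nB$ is the length, in nats, of a prefix code for the labels given the inputs, then Kraft's inequality gives $S_n(B)\le0$. With this penalty in place of the optimism, the dependence of the sample size on the accuracy becomes polylogarithmic.

**Theorem 10** *For logarithmic loss, every deterministic statistic $B$ of order $n$ and every $0<\epsilon\le1$, there is an algorithm that uses at most $Cn\ln^2(2k/\epsilon)$ examples, makes $\mathrm{poly}(n,k,M,1/\epsilon)$ calls to $B$ in training and for each prediction, and for every $P$ satisfies*

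$$\mathbf EL(\hat h)\le\mathbf E_PB+S_n(B)+\epsilon .$$

Thus code lengths are enough for prediction. Neither an encoder nor a decoder is needed.

**Proof** Fix $\Lambda\ge2$ and a predictor $p$ that gives every label probability at least $e^{-\Lambda}$ at every input. Let $K=\lceil8\Lambda\rceil$ and $\lambda=1/K$.

Define $a=a(x,g)$ by taking $a(y)$ proportional to $\sqrt{p(y)e^{-g(y)}}$. Then $2\ln a(y)-\ln p(y)+g(y)$ does not depend on $y$, so it equals its own mean under $a$. Writing $s=\ln(a(y)/p(y))$, we obtain

$$-\ln p(y)-2s+\mathrm{KL}(a\|p)=g(y)-g(a)+H(a).$$

Let $\mathcal Q$ be the set of point masses, identified with $\mathcal Y$, and take $\nu=a$ and $\pi_x=p$. Put $\bar s=\max(s,-\Lambda)$, so that $s\le\bar s$ and $|\bar s|\le\Lambda$. Then (3) holds with $u=-\ln p(y)$, $\psi=-2\bar s$ and $c=H(a)$.

To bound $\mathbf EG$, condition on the data and seeds, and let $\rho$ be the law of the $n$ synthetic labels. By the chain rule for entropy, the conditional mean of $nG$ is the entropy of $\rho$ minus $\mathbf E_\rho(nB)$. By Lemma 7(b) with uniform $\Pi$, this is at most $\ln\sum_ye^{-nB}$. Hence $\mathbf EG\le S_n(B)$.

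We claim that

$$\ln\frac{1+e^s}2\ge\frac{\bar s}2+\frac{\bar s^2}{8\Lambda}.$$

If $s<-\Lambda$, the right side is $-3\Lambda/8<-\ln2$. If $|s|\le\Lambda$, the left side is $s/2+\ln\cosh(s/2)$, and the concavity of $t\mapsto\ln\cosh\sqrt t$ gives

$$\ln\cosh\frac s2\ge\frac{s^2}{\Lambda^2}\ln\cosh\frac\Lambda2\ge\frac{s^2}{\Lambda^2}\Big(\frac\Lambda2-\ln2\Big)\ge\frac{s^2}{8\Lambda}.$$

This proves the claim. Combining it with (8),

$$\Psi(h)\ge-4\,\mathbf E\left(\frac{\bar s}2+\frac{\bar s^2}{8\Lambda}\right)\ge4\left(L\Big(\frac{p+h}2\Big)-L(p)\right).$$

Let $b=\mathbf E_PB+S_n(B)+\eta$ and $p'=\frac12p+\frac1{2n}\sum_jh_j$. Lemma 8 and convexity show that

$$\mathbf EL(p')-b\le\tfrac34\big(L(p)-b\big).$$

Start from the uniform predictor, whose risk is $\ln k$, and run $r=\lceil4\ln(2k/\epsilon)\rceil$ passes on fresh data with $\eta=\epsilon/2$. All probabilities remain at least $2^{-r}/k$, so $\Lambda=r+\ln k$ serves for every pass. The final expected risk is at most $b+(3/4)^r\ln k\le b+\epsilon/2$. The number of examples is $nr(K+1)$, and the calls are counted as in Theorem 9. ■

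## 3. Estimating the Optimism of a Statistic

Although the algorithms never compute the optimism, we need an estimate of it to interpret their guarantees. Like Rademacher complexity, it can often be bounded from the way in which the statistic is built. In this section $\ell$ takes values in $[0,1]$.

### 3.1 Structural Results

**Theorem 11** *The following hold at every $x\in\mathcal X^n$.*

1. *If $B\le B'$, then $\hat\Gamma_n(B')\le\hat\Gamma_n(B)$.*
2. *If $c$ depends only on the inputs, then $\hat\Gamma_n(B+c)=\hat\Gamma_n(B)-c$.*
3. *The map $B\mapsto\hat\Gamma_n(B)$ is convex.*
4. *If $B_1,\dots,B_r$ are deterministic and each changes by at most $\beta/n$ when one label changes, then*
$$\hat\Gamma_n\big(\min_iB_i\big)\le\max_i\hat\Gamma_n(B_i)+\beta\sqrt{\frac{\ln r}{2n}}.$$
5. *If $\phi\ge\ell$ is a bounded cost function and $B=\inf_{f\in F}\frac1n\sum_i\phi(y_i,f(x_i))$, then*
$$\hat\Gamma_n(B)\le\max_{y\in\mathcal Y^n}\mathbf E\sup_{f\in F}\frac2n\sum_{i=1}^n\sigma_i\phi(y_i,f(x_i)).$$
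6. *The leave-one-out error of any learning algorithm is conditionally valid.*

Parts 2, 4 and 5 show that complexity regularization with suitable Rademacher penalties produces conditionally valid statistics. The penalties can be estimated by the structural results of Bartlett and Mendelson (2002).

**Proof** Parts 1–3 hold because $B(x,q)$ is monotone and linear in $B$.

For part 4, fix $q$. The labels are independent, so Lemma 7(a) gives $\mathbf E\min_iB_i\ge\min_i\mathbf EB_i-\beta\sqrt{\ln r/(2n)}$.

For part 5, let $Y_i\sim q_i$ be independent. For every $f$ we have $H(q_i)\le\mathbf E\phi(Y_i,f(x_i))$. Therefore

$$\frac1n\sum_iH(q_i)-B(x,q)\le\mathbf E\sup_{f\in F}\frac1n\sum_i\big(\mathbf E\phi(Y_i,f(x_i))-\phi(Y_i,f(x_i))\big).$$

Symmetrization with an independent copy of the labels bounds this by $\mathbf E\sup_f\frac2n\sum_i\sigma_i\phi(Y_i,f(x_i))$. Now maximize over the labels.

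For part 6, the action predicted at $x_i$ from the other examples is independent of $Y_i$. Its expected loss is therefore at least $H(q_i)$. ■

The mean of the leave-one-out error on $m+1$ examples is the expected risk of the algorithm trained on $m$ examples. Thus part 6 is a converse to Theorem 6: every efficient learner yields an efficiently computable, conditionally valid bound. Combining the two directions gives the following result.

**Corollary 12** *Let $\mathcal A$ be finite, let $B$ be a conditionally valid statistic of order $n$, and let $0<\epsilon\le1$. There is a learning algorithm whose leave-one-out error $B'$ has order $O(n\ln N/\epsilon^2)$, is computable with $\mathrm{poly}(n,k,M,\ln N,1/\epsilon)$ calls to $B$, and satisfies $\mathbf E_PB'\le\mathbf E_PB+\epsilon$ for every $P$.*

In this sense cross-validation is universal. At fixed accuracy, it matches the mean of any conditionally valid bound with a constant factor more data and a polynomial factor more time.

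### 3.2 Bounds for Identically Distributed Data

A valid statistic need not be conditionally valid. However, it becomes nearly so when it is applied to a small random part of a larger sample.

**Lemma 13** *Let $B$ be valid of order $n$, and let $n'\ge n$. Let $B'$ apply $B$ to $n$ examples drawn without replacement from a sample of size $n'$. Then $\mathbf E_PB'=\mathbf E_PB$ for every $P$, and $\hat\Gamma_{n'}(B')\le Mn^2/(2n')$ at every $x$.*

**Proof** The first claim is immediate. For the second, fix $x$ and $q$. Let $P'$ be the distribution that chooses an index $i\le n'$ uniformly, and returns $x_i$ with a label drawn from $q_i$. Every predictor has risk at least $\frac1{n'}\sum_iH(q_i)$ under $P'$.

In $n$ draws from $P'$, an index is repeated with probability at most $n^2/(2n')$. Given that there is no repetition, the mean of $B$ is $B'(x,q)$. Hence

$$\frac1{n'}\sum_iH(q_i)\le L^*(P')\le\mathbf E_{P'}B\le B'(x,q)+\frac{Mn^2}{2n'}.$$

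■

Apply Theorem 6 to $B'$ with $n'=\lceil Mn^2/\epsilon\rceil$, $K=\lceil8\ln N/\epsilon^2\rceil$ and $\eta=\epsilon/4$. This gives the general form of Theorem 4(b).

**Corollary 14** *Let $\mathcal A$ be finite, let $B$ be a valid statistic of order $n$, and let $0<\epsilon\le1$. There is an algorithm that uses $O(Mn^2\ln N/\epsilon^3)$ examples, makes $\mathrm{poly}(n,k,M,1/\epsilon)$ calls to $B$ in training and for each prediction, and satisfies $\mathbf EL(\hat h)\le\mathbf E_PB+\epsilon$ for every $P$.*

## 4. Examples

We consider three statistics that arise when a model is fitted to data. In each case only the value of the fit is available, or the fitted model itself may be a poor predictor.

### 4.1 Approximate Risk Minimization

Under standard complexity assumptions, there are optimization problems whose value can be estimated more accurately than any efficiently found solution achieves (Feige and Jozeph, 2015). For prediction, such a gap disappears.

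**Corollary 15** *In binary classification, suppose that a statistic of order $n$ satisfies $B_F\le B\le\alpha B_F+\beta$. Then the algorithm of Theorem 6, using $n(K+1)$ examples, satisfies*

$$\mathbf EL(\hat h)\le\alpha\inf_{f\in F}L(f)+\beta+\frac{R_n(F)}4+\sqrt{\frac{\ln3}{2K}}+\eta .$$

**Proof** We have $\mathbf E_PB_F\le\inf_{f\in F}L(f)$. Lemma 3 and part 1 of Theorem 11 give $\Gamma_n(B)\le R_n(F)/4$. ■

The approximation ratio is preserved exactly, and the learner never evaluates a member of $F$. The upper bound on $B$ is needed only on average under the distribution that generates the data. Theorem 11 part 5 gives the corresponding statement for dominating cost functions, such as the margin costs used with neural networks and kernel methods.

### 4.2 Training Heuristics

Let $B$ be the training error of an arbitrary procedure for binary classification, such as greedy tree growing or gradient descent with a fixed number of steps. The class that it searches may shatter the sample, in which case Theorem 1 says nothing.

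By Lemma 3, the optimism depends instead on what the procedure actually fits. Choose a set $J$ of training inputs, give them random labels, and fix the other labels arbitrarily. The empirical optimism is the largest amount by which the mean training error can fall below $|J|/(2n)$. This is a worst-case form of the label randomization experiments of Zhang et al. (2017).

Small optimism does not imply that the procedure's own output generalizes, since that output can be changed away from the training inputs without changing $B$. Nevertheless, Theorem 4(a) produces a predictor whose expected error is at most the procedure's mean training error plus its optimism plus $\epsilon$.

Moreover, the worst case over all experiments is not needed. The proof uses the optimism only in (7). Each pass produces one particular experiment, with $J=\{j:q_j\text{ is uniform}\}$. The shortfall in that experiment is $G$, which can be estimated by running the procedure, and

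$$\mathbf EL(\hat h)\le\mathbf E_PB+\mathbf EG+\sqrt{\frac{\ln3}{2K}}+\eta .$$

So, on average, either the new predictor nearly matches the training error, or the pass exhibits random labels that the procedure overfits.

### 4.3 Maximum Likelihood

Let $F$ be any class of conditional distributions $f(y|x)$ on a finite label set. For $x\in\mathcal X^n$ and $y\in\mathcal Y^n$, define the maximal likelihood and the Shtarkov sum by

$$\mathrm{ML}(x,y)=\sup_{f\in F}\prod_{i=1}^nf(y_i|x_i),\qquad\mathrm{Sh}(x)=\sum_{y\in\mathcal Y^n}\mathrm{ML}(x,y).$$

The minimax regret for logarithmic loss on the inputs $x$ is $\ln\mathrm{Sh}(x)$ (Shtarkov, 1987). The strategy that attains it sums over exponentially many label sequences, while the maximum likelihood estimate itself can have infinite risk. Predictors built from a few likelihood maximizations have been analyzed for particular models (Mourtada and Gaïffas, 2022) and, with slower rates, in smoothed online prediction (Bhatt et al., 2023). The following result holds for every model and does not assume that the model is correct.

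**Corollary 16** *Suppose that we can evaluate a function $W$ with $e^{-\beta}\,\mathrm{ML}\le W\le\mathrm{ML}$ on samples of size $n$. There is an algorithm that uses $O(n\ln^2(2kn))$ examples, makes $\mathrm{poly}(n,k)$ evaluations of $W$ in training and for each prediction, and for every $P$ has logarithmic risk satisfying*

$$\mathbf EL(\hat h)\le\inf_{f\in F}L(f)+\frac{\mathbf E\ln\big(1+\mathrm{Sh}(X_1,\dots,X_n)\big)+\beta+1}n .$$

**Proof** Let $B=\min(-\frac1n\ln W,\ \ln k)$. Then $e^{-nB}\le\mathrm{ML}+k^{-n}$, so $nS_n(B)\le\mathbf E\ln(1+\mathrm{Sh})$. Also, $\mathbf E_PB\le\inf_fL(f)+\beta/n$. Apply Theorem 10 with $\epsilon=1/n$. ■

For a finite class, $\mathrm{Sh}\le|F|$. So the fast rate $\ln|F|/n$ is achieved, up to a squared logarithm in the sample size, from polynomially many values of the maximal likelihood. These values need only be correct to within a factor of $|F|$.

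## Appendix A. Proof of Lemma 3

Identify $q_i$ with the probability of the label $1$. Then $H(q_i)=\min(q_i,1-q_i)$, and $B(x,q)$ is affine in each $q_i$. The expression in Definition 2 is therefore affine in $q_i$ on $[0,1/2]$ and on $[1/2,1]$. We can move the coordinates one at a time into $\{0,1/2,1\}$ without decreasing it. This proves the first claim.

For such a $q$, let $J=\{i:q_i=1/2\}$. Ignoring the errors outside $J$ gives

$$\frac{|J|}{2n}-B_F(x,q)\le\mathbf E\sup_{f\in F}\frac1{2n}\sum_{i\in J}\sigma_if(x_i)\le\mathbf E\sup_{f\in F}\frac1{2n}\sum_{i=1}^n\sigma_if(x_i).$$

The second step is Jensen's inequality applied to the signs outside $J$. Both steps are equalities when $J=\{1,\dots,n\}$.

## Appendix B. Proof of Theorem 5

Both statistics compare labels at repeated inputs, as in the familiar collision tests for distributions.

(a) Let $\mathcal X$ have $d=\lfloor n^2/256\rfloor$ points. Put $B=2$ if some input appears in the sample with both labels, and $B=1/8$ otherwise.

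To check validity, we may assume that $L^*=L^*(P)>1/8$. Since $L^*=\sum_x\min_yP(x,y)$, we can write $P=2L^*P_0+(1-2L^*)P_1$, where under $P_0$ the label is a fair coin independent of the input.

The number $t$ of examples drawn from $P_0$ is binomial with mean at least $n/4\ge16$. By Chebyshev's inequality, $t\ge n/8\ge8$ with probability at least $3/4$. By Maclaurin's inequality, the chance that $t$ i.i.d. inputs are distinct is largest for the uniform distribution. For such $t$ it is therefore at most $e^{-t(t-1)/(2d)}\le e^{-7/4}$. A given repeated pair has different labels with probability $1/2$. Hence

$$\mathbf E_PB\ge2\cdot\tfrac34\cdot(1-e^{-7/4})\cdot\tfrac12>\tfrac12\ge L^*,$$

and $B$ is valid.

Now let $X$ be uniform and $Y=f(X)$, where $f$ is a uniformly random function. For every $f$ we have $B=1/8$. A learner with $m\le n^2/2048\le d/4$ examples errs with probability $1/2$ on each unseen input. Its risk, averaged over $f$, is thus at least $3/8$.

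(b) Let $\mathcal X$ have $n$ points. Group the sample indices that share an input, and let $\tau$ permute each group cyclically. Define $B=\frac1n\sum_iB_i$, where $B_i=\frac12(y_i-y_{\tau(i)})^2$ if $\tau(i)\ne i$, and $B_i=1/4$ otherwise. For independent labels and $i\ne j$,

$$\mathbf E(Y_i-Y_j)^2=H(q_i)+H(q_j)+(q_i-q_j)^2 .$$

Summing around each cycle, and using $H\le1/4$ for the fixed points, shows that $B$ is conditionally valid.

Put $\gamma^2=n/(32m)$. For $s\in\{\pm1\}^{\mathcal X}$, let $P_s$ have uniform inputs and $P_s(Y=1|X=x)=1/2+\gamma s_x$. An index is alone in its group with probability $(1-1/n)^{n-1}\le1/2$. So $\mathbf E_{P_s}B\le1/4-\gamma^2/2$ for every $s$.

Choose $s$ uniformly, and let $\mu_x$ be the posterior mean of $s_x$ given the $m$ examples. The average risk of any learner is at least $1/4-\frac{\gamma^2}n\sum_x\mathbf E\mu_x^2$. By Pinsker's inequality, $\mathbf E\mu_x^2$ is at most twice the mutual information between $s_x$ and the sample. On average $m/n$ examples have input $x$, and each contributes at most the relative entropy of a coin of bias $1/2+\gamma$ with respect to a fair coin, which is at most $4\gamma^2$. Thus $\mathbf E\mu_x^2\le8\gamma^2m/n=1/4$.

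For some $s$, the learner's expected risk is therefore at least $1/4-\gamma^2/4$. This exceeds $\mathbf E_{P_s}B$ by at least $\gamma^2/4=n/(128m)$.
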